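# Limits of Separable Scoring Rules for Indirect Elicitation of Properties with Parametric Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

A statistical property is often estimated by fitting a parametric model with a proper scoring rule and reading the property off the fit. Hu and Kash (2025) studied the choice of weights when the score is a weighted sum of scores for sub-properties. They left open the choice of sub-scores and the role of non-separable scores. We determine how far the separable design can be improved in the worst case.

For every $d\ge2$, we give a linear model with $d$ parameters and a smooth $[0,1]$-valued target such that one strictly proper score recovers the target exactly under every distribution. Every fully separable score has worst-case error at least $1/2$, the error of a constant guess. This holds for any number of sub-properties, any accuracy-rewarding sub-scores and any fixed weights. It persists if continuous sub-properties of dimension $d-1$ are allowed. Both $1/2$ and $d-1$ are sharp.

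The cause is a rigidity theorem. For every convex function, there is an exactly recoverable target for which any score that beats the constant guess must approximately have that function as its expected score on the model, up to scale and affine terms.

## 1 Introduction

Forecasters often work with a model that they know to be imperfect, and their clients often want a single number from it, such as a variance. Proper scoring rules are the standard tool for fitting the model (Savage, 1971; Gneiting and Raftery, 2007). When the model is correct, all strictly proper rules agree on the best fit. When it is wrong they disagree (Patton, 2020), and the client's number depends on the rule.

Hu and Kash (2025) turned this into a design problem. Their target is a function of $M$ real-valued sub-properties, their model has $M-1$ parameters, and their total score is a weighted sum of one score per sub-property. They gave conditions under which the estimate is monotone in each weight and, for $M=2$, under which the best weight is extreme. They closed by asking about other sub-scores and non-separable scores. One might hope that the separable form costs little once the designer may also choose the sub-properties, and use as many as desired.

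Earlier work compares separable and non-separable scores by other criteria. Frongillo and Kash (2015) ask which properties admit non-separable scores. Hartline et al. (2022) show that scoring coordinates separately can weaken incentives for effort. Scores for common real-valued properties are mixtures of elementary scores (Schervish, 1989; Ehm et al., 2016). In contrast, extreme convex functions are dense in two or more variables (Johansen, 1974; Bronshtein, 1978), and Kleinberg et al. (2023) meet a related obstacle in multiclass calibration. More recently, Plaud et al. (2026) tailor binary scores to a downstream estimate, and Jia (2026) bounds the number of reports needed to elicit central moments exactly.

These results do not bound the error of separable fits. Very different scores can have the same fit, and very different fits can have the same target value. In this paper we show that modest accuracy on one real-valued target can nevertheless determine the score on the model. Our results have three parts.

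1. We show that a target can force any prescribed expected score function on the model, to any accuracy (Theorem 5.3). A family of scores that always beats a constant guess on exactly recoverable targets must therefore be dense.
2. We prove an inequality for all sums of scores of low-dimensional sub-properties (Lemma 6.1). It yields the lower bound $1/2$, already with four outcomes and two parameters.
3. We prove matching upper bounds. We also show that weights tuned to each true distribution give zero error on the same examples (Proposition 6.2). Perfect performance of the best weights for each distribution thus gives no guarantee for any fixed weights.

## 2 Preliminaries

### 2.1 Proper scoring rules

Let $\mathcal D$ be the set of distributions on a finite outcome space $O$. A property is a map $T:\mathcal D\to\mathcal R$. A score is a function $s:\mathcal R\times O\to\mathbb R$, with expected score $S(r;p)=E_{X\sim p}\,s(r,X)$.

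**Definition 2.1.** The score is *proper* for $T$ if $T(p)$ maximizes $S(\cdot\,;p)$ for every $p$. It is *strictly proper* if this maximizer is always unique.

**Definition 2.2** (Lambert et al., 2008). A score for a real-valued $T$ is *accuracy-rewarding* if $S(r;p)<S(r';p)$ whenever $r<r'\le T(p)$ or $T(p)\le r'<r$.

### 2.2 Total scores: separable or not

**Definition 2.3.** Consider a total score $\sum_{i=1}^N c_is_i(r_i,\cdot)$, where $N$ is arbitrary and $0\le c_i<\infty$.

- It is *fully separable* if each $s_i$ is accuracy-rewarding for some real-valued property.
- It is *$k$-separable* if each $s_i$ is either of that kind or proper for a continuous property with values in $\mathbb R^k$.

The first condition is the assumption on sub-scores made by Hu and Kash. It requires no continuity. The second also allows jointly elicited blocks, where continuity prevents a block from encoding extra dimensions.

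## 3 Main problem

Let $O=\{0,1,\dots,d,*\}$. The model assumes that $*$ does not occur:
$$\Delta=\{\theta\in\mathcal D:\theta(*)=0\}.$$
If we identify $*$ with $d+1$, the first $M=d+1$ moments are affine coordinates on $\mathcal D$. Every target is then a function of $M$ moments, and the model is linear of dimension $M-1$. For $d=2$ it is cut out by $r_3-3r_2+2r_1=0$. Interiors and gradients on $\Delta$ are taken in its affine hull.

Any proper score, evaluated at the report $T(\theta)$, gives a *model score*. By this we mean a function $s:\Delta\times O\to\mathbb R$ with $S(\theta;\theta)\ge S(\theta';\theta)$ for all $\theta,\theta'\in\Delta$. Its expected score function
$$G_s(x)=S(x;x)=\max_{\theta\in\Delta}S(\theta;x),\qquad x\in\Delta,$$
is convex. A *fit* of $p\in\mathcal D$ is a maximizer of $S(\cdot\,;p)$ over $\Delta$. For a target $\Gamma$, define
$$\operatorname{err}(s,\Gamma)=\sup\{|\Gamma(\theta)-\Gamma(p)|:\ p\in\mathcal D,\ \theta\text{ a fit of }p\}.$$
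We set the error to $\infty$ if some $p$ has no fit.

Call a smooth target $\Gamma:\mathcal D\to[0,1]$ *solvable* if some smooth, strictly proper score for the full distribution has error zero and has a unique fit $\Pi(p)$ depending smoothly on $p$.

**Problem 1.** How small an error can separable scores guarantee on solvable targets? The sub-properties, sub-scores and weights may depend on the target and the model, but not on $p$.

**Theorem 3.1.** *Let $d\ge2$.*

*(a) There is a solvable target on which every $(d-1)$-separable score, and hence every fully separable score, has error at least $1/2$.*

*(b) For every solvable target and $\varepsilon>0$, some fully separable score has error at most $1/2+\varepsilon$.*

*(c) For every solvable target, some $d$-separable score has error zero.*

*If $d=1$, every solvable target has a fully separable score with error zero.*

**Remark 1.** For strictly proper scores, the error does not depend on tie-breaking. A fit $\theta$ of $p$ is the only fit of every point of $(p,\theta]$, and $\Gamma$ is continuous.

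## 4 Elementary theoretical framework

The argument has two ingredients. A target can force the fits of finitely many distributions, and two suitably forced fits make $G_s$ nearly affine on a segment.

For $x\in\Delta$, let $\bar x$ be the distribution obtained by moving all the mass of outcome $0$ to $*$. For $p\in\mathcal D$, let $m(p)\in\Delta$ be obtained by moving all the mass of $*$ to $0$.

**Definition 4.1.** A finite list of segments in the affine hull of $\Delta$ is *realizable* if there are affine functions $\ell_j$ such that $\ell_j>\ell_k$ on the $j$th segment for all $k\ne j$. It is *almost realizable* if arbitrarily small moves of the endpoints can make it realizable. Lists may contain repetitions, which are moved independently.

**Lemma 4.1.** *Let $[q_j,x_j]$ be a realizable list in the interior of $\Delta$. Some smooth, strictly proper score has a unique, smooth fit $\Pi$ with $\Pi(\bar x_j)=q_j$ for all $j$.*

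The construction interpolates between two convex functions that have the tangent $\ell_j$ at $q_j$ and at $x_j$, respectively. The complete proof is in Appendix A.

**Theorem 4.2.** *For such a list and any $\delta>0$, there is a solvable target with the following property. Under every model score with error below $1/2$, all fits of $q_j$ and of $\bar x_j$ lie within $\delta$ of $q_j$.*

*Proof.* The $q_j$ are distinct. Choose disjoint open balls around them, of radius at most $\delta$. Let $\gamma:\Delta\to[0,1]$ be smooth, equal to $1$ at each $q_j$, and zero outside the balls. Since $\Pi$ is the identity on $\Delta$, the target $\Gamma=\gamma\circ\Pi$ is solvable.

Take a model score with error below $1/2$, and let $\theta$ be a fit of $p\in\{q_j,\bar x_j\}$. Since $\Gamma(p)=1$, we have $\Gamma(\theta)>1/2$. The point $\theta$ is also a fit of itself, so by linearity it is a fit of every point of $[p,\theta]$. Thus $\Gamma>0$ on this segment. The image of the segment under $\Pi$ is a connected subset of the union of the balls, and it contains both $q_j$ and $\theta$. ∎

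We next show how to build lists. If $F$ is the maximum of finitely many distinct affine functions $A_\alpha$, its *cells* are the sets $\{F=A_\alpha\}$ that have nonempty interior.

**Lemma 4.3.** *(i) A union of almost realizable lists lying in distinct cells of $F$ is almost realizable.*

*(ii) An almost realizable list in a closed half-space remains almost realizable when a segment in the bounding hyperplane is added.*

*Proof.* For (i), shrink each list slightly towards an interior point of its cell. It remains almost realizable and now lies where $A_\alpha$ is strictly largest. A much smaller move makes it realizable, say by functions $\ell_j$. For small $\eta>0$, the functions $A_\alpha+\eta\ell_j$ realize the union. Part (ii) is the case of two half-spaces, with the new segment alone in the second. ∎

**Lemma 4.4.** *Let $x,x'\in\Delta$ satisfy $x(0),x'(0)\ge\beta>0$. Let $\theta,\theta'$ be fits of $\bar x,\bar x'$ under a model score, and suppose that $|x-\theta'|\le\delta$ and $|x'-\theta|\le\delta$. Then the affine function $D=S(\theta;\cdot)-S(\theta';\cdot)$ on $\Delta$ satisfies*
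$$D(\theta)\ge0\ge D(\theta'),\qquad D(\theta)-D(\theta')\le 2\delta|\nabla D|/\beta.$$

*Proof.* The signs follow from properness. Put $g(\theta)=s(\theta,*)-s(\theta,0)$, so that $S(\theta;\bar x)=S(\theta;x)+x(0)g(\theta)$. Optimality of the two fits gives
$$\frac{D(x)}{x(0)}\ \ge\ g(\theta')-g(\theta)\ \ge\ \frac{D(x')}{x'(0)}.$$
Replacing $D(x)$ by $D(\theta')$ and $D(x')$ by $D(\theta)$ yields
$$\frac{D(\theta)}{x'(0)}+\frac{-D(\theta')}{x(0)}\le\frac{2\delta|\nabla D|}{\beta}.$$
On the left, both numerators are nonnegative and both denominators are at most $1$. ∎

## 5 Extensive analysis for general scoring rules

Let $d\ge2$, and let $u$ be the uniform distribution in $\Delta$. Define
$$\nu_i(x)=1-(d+1)x(i),\qquad \nu=\max_{0\le i\le d}\nu_i,\qquad \Delta_a=\{\nu\le a\}.$$
Thus $\Delta_a$ is $\Delta$ shrunk by the factor $a$ about $u$. Its vertices are $v_i(a)=u+a(e_i-u)$, where $e_i$ is the point mass at $i$.

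### 5.1 Segments that determine a convex function

We need two geometric lemmas, both proved in Appendix B. The first adapts the idea behind the theorems of Johansen and Bronshtein.

**Lemma 5.1.** *Let $f:\Delta\to\mathbb R$ be convex, $0<a<a_1<a_2<1$, and $\varepsilon>0$. There is a maximum $F$ of finitely many affine functions such that:*

1. *$|F-f|<\varepsilon$ on $\Delta_a$;*
2. *each ray $\{v_i(t):t\ge a_1\}$ lies in the common boundary of two cells;*
3. *for each cell $C$, the polytope $P_C=C\cap\Delta_{a_2}$ has nonempty interior;*
4. *every convex function on $\Delta_{a_2}$ that is affine on each $P_C$ equals $\lambda F+A$, with $\lambda\ge0$ and $A$ affine.*

**Lemma 5.2.** *Let $P$ be a $d$-dimensional polytope, and let the linear function $h$ take distinct values at its vertices. A continuous convex function that is affine on every facet and on every slice $P\cap\{h=c\}$ is affine on $P$.*

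### 5.2 General theory

**Theorem 5.3.** *Let $f:\Delta\to\mathbb R$ be convex, $0<a<1$, and $\varepsilon>0$. There is a solvable target $\Gamma$ such that every model score $s$ with $\operatorname{err}(s,\Gamma)<1/2$ satisfies*
$$\sup_{\Delta_a}|\lambda G_s+A-f|<\varepsilon\tag{1}$$
*for some $\lambda>0$ and some affine function $A$.*

*Proof.* **The segments.** Fix $a<a_1<a_2<a_3<a_4<1$. Take $F$ from Lemma 5.1 with tolerance $\varepsilon/2$. Choose a linear $h$ that takes distinct values at the vertices of each $P_C$. Let $\Sigma$ consist of:

- the $d+1$ *spokes* $[v_i(a_1),v_i(a_4)]$;
- all segments in facets of the polytopes $P_C$;
- all segments in these polytopes on which $h$ is constant.

Every finite list from $\Sigma$ is almost realizable. To see this, assign each spoke to a cell containing it, and every other segment to the cell it came from. Within a cell, put the spokes first, then the facet segments, then the remaining segments in decreasing order of $h$. Each segment lies in a hyperplane that has all later segments on one closed side. Apply Lemma 4.3(ii) from last to first, and then apply part (i).

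**The targets.** Choose a sequence dense in $\Sigma$, with respect to endpoints, that begins with the spokes. For large $n$, list each of its first $n$ segments twice, once in each orientation. Move the endpoints by less than $1/n$ to obtain a realizable list in the interior of $\Delta$. Let $\Gamma_n$ be the target given by Theorem 4.2 with $\delta=1/n$.

Suppose that no $\Gamma_n$ has the required property. Then there are model scores $s_n$ with $\operatorname{err}(s_n,\Gamma_n)<1/2$ for which (1) fails for all $\lambda>0$ and $A$. Write $G_n=G_{s_n}$.

Subtracting $s_n(u,\cdot)$ from $s_n$ changes no fit and gives $G_n\ge0=G_n(u)$. If $G_n$ vanished on $\Delta_{a_3}$, then $u$ would be a fit of every point of $\Delta_{a_3}$. For large $n$, this contradicts Theorem 4.2 at the listed point near $v_0(a_1)$. We may therefore rescale so that
$$\max_{\Delta_{a_3}}G_n=1.$$

**Near-affinity.** Fix a segment $[w,w']$ of the sequence, labelled so that $w\in\Delta_{a_2}$. Let $[q,x]$ and $[q',x']$ be its two moved copies, with $q,x'$ near $w$ and $q',x$ near $w'$. Let $\theta,\theta'$ be fits of $\bar x,\bar x'$ under $s_n$. By Theorem 4.2, they are within $2/n$ of $w,w'$, respectively. Lemma 4.4 with $\delta=3/n$ gives
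$$0\le D(\theta),\ -D(\theta')\le K|\nabla D|/n,\tag{2}$$
where $K$ does not depend on $n$.

There is a fixed $\rho>0$ such that, for large $n$, the ball of radius $\rho$ about $\theta$ lies in $\Delta_{a_3}$. On this ball, both $S_n(\theta;\cdot)$ and $S_n(\theta';\cdot)$ are at most $G_n\le1$. At its centre they are at least $0$ and $-D(\theta)$, respectively. Hence
$$\rho|\nabla S_n(\theta;\cdot)|\le1,\qquad \rho|\nabla S_n(\theta';\cdot)|\le1+D(\theta).$$
Together with (2), this gives $\rho|\nabla D|\le2+K|\nabla D|/n$. So $|\nabla D|$ is bounded, and $D(\theta')\to0$. By convexity,
$$0\le G_n-S_n(\theta;\cdot)\le-D(\theta')\to0\quad\text{on }[\theta,\theta'].\tag{3}$$
In particular, $G_n(\theta')$ is bounded.

**The limit.** For the spokes, the points $\theta'$ converge to the vertices of $\Delta_{a_4}$. The $G_n$ are therefore uniformly bounded, for large $n$, on each compact subset of its interior. A subsequence converges locally uniformly there to a convex function $G$ (Rockafellar, 1970, Theorem 10.9). We have $G\ge0=G(u)$ and $\max_{\Delta_{a_3}}G=1$.

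By (3) and density, $G$ is affine on every segment of $\Sigma$, omitting the outer endpoints of the spokes. Lemmas 5.2 and 5.1 give $G=\lambda F+A$ on $\Delta_{a_2}$, with $\lambda\ge0$.

Suppose that $\lambda=0$. Then $G$ is affine and nonnegative on $\Delta_{a_2}$ and vanishes at $u$, so it vanishes on $\Delta_{a_2}$. Each spoke starts with a piece inside $\Delta_{a_2}$, so $G$ vanishes along the spokes. Thus it vanishes at the vertices of $\Delta_{a_3}$, contradicting $\max_{\Delta_{a_3}}G=1$.

Hence $\lambda>0$, and $(G_n-A)/\lambda\to F$ uniformly on $\Delta_a$ along the subsequence. So (1) holds for some $s_n$, a contradiction. ∎

**Corollary 5.4.** *Suppose that a family of model scores contains, for each solvable target, a member with error below $1/2$. Then the functions $\lambda G_s+A$ from this family approximate every convex function on $\Delta$, uniformly on each $\Delta_a$ with $a<1$.*

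For example, weighted sums of finitely many fixed scores never suffice, even if those scores are non-separable. Their functions $\lambda G_s+A$ lie in a finite-dimensional space.

## 6 Extensive analysis for separable scoring rules

### 6.1 The lower bound

It remains to find a convex function that separable scores cannot approximate. We use an inequality in the spirit of Popoviciu (1965).

Let $b_0,\dots,b_d$ be the centres of the facets of $\Delta_{1/2}$. For a function $G$, let $A_G$ be its affine interpolant at the vertices of $\Delta_{1/2}$, and put $J_G=A_G-G$.

**Lemma 6.1.** *If $d\ge2$ and $s$ is $(d-1)$-separable, then $G=G_s$ satisfies*
$$J_G(u)\le d\sum_{i=0}^d J_G(b_i).\tag{4}$$

*Proof.* First let $G$ be any convex function that is affine on a full chord $[z_-,z_+]$ of $\Delta_{1/2}$ through $u$. On $\Delta_{1/2}$, the function $J_G$ is concave and nonnegative. If $z$ is in the $i$th facet, then $b_i=z/d+(1-1/d)z'$ for some $z'$ in that facet. Hence $J_G(z)\le dJ_G(b_i)$. Since $J_G(u)\le\max\{J_G(z_-),J_G(z_+)\}$, inequality (4) follows.

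The inequality is linear in $G$, so it suffices to treat each sub-score.

Suppose the sub-score is proper for a continuous $T$ with values in $\mathbb R^{d-1}$. The Borsuk–Ulam theorem says that every continuous map $S^{d-1}\to\mathbb R^{d-1}$ agrees at some antipodal pair. Parametrizing the boundary of $\Delta_{1/2}$ by directions from $u$, we obtain a chord through $u$ with $T(z_-)=T(z_+)=r$. The convex function $G$ is at least $S(r;\cdot)$, with equality at both ends. It is therefore affine on the chord.

Suppose instead that the sub-score is accuracy-rewarding for a real-valued $T$. Inequality (4) involves only $u$, the $b_i$ and the vertices. Let $r_1<\dots<r_n$ be the values of $T$ at these points, and put $B_k=S(r_k;\cdot)$. At each of these points, $B_k$ increases in $k$ until it reaches $G$ and decreases afterwards. So at these points
$$G=B_1+\sum_{k<n}\max\{B_{k+1}-B_k,0\}.$$
Since $d\ge2$, each term is a convex function that is constant on some line through $u$. Each term therefore satisfies (4). ∎

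*Proof of Theorem 3.1(a).* The function $\nu$ has $J_\nu(u)=1/2$ and $J_\nu(b_i)=0$. Apply Theorem 5.3 with
$$f=\nu,\qquad a=\tfrac12,\qquad \varepsilon=\frac1{4(d^2+d+1)}.$$
If a $(d-1)$-separable score had error below $1/2$, some $G=\lambda G_s+A$ would satisfy (4) and lie within $\varepsilon$ of $\nu$ on $\Delta_{1/2}$. Then $1/2-2\varepsilon<J_G(u)<2\varepsilon d(d+1)$. This is impossible, because the two outer quantities are equal. ∎

**Remark 2.** By linearity of (4), the bound also covers pointwise finite integrals of sub-scores, such as weighted ranked probability scores. It is stable too, since changing the target by at most $\eta$ changes each error by at most $2\eta$. Hence some polynomial in the first $M$ moments has error at most $2\eta$ under a strictly proper score, and at least $1/2-2\eta$ under all fully separable scores.

### 6.2 The matching upper bounds

*Proof of Theorem 3.1(b).* A solvable target has the same range on $\Delta$ as on $\mathcal D$. Choose $\theta^\circ\in\Delta$ at which it takes the midpoint of this range. Let $b:\Delta\to[0,1]$ be continuous, with $b(\theta^\circ)=1$ and with $b=0$ wherever $|\Gamma-\Gamma(\theta^\circ)|\ge\varepsilon$. We approximate the Brier score plus a bonus $Kb(\theta)$ paid on outcome $*$.

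By the Stone–Weierstrass theorem applied to exponentials, $Kb$ is a uniform limit of finite sums of functions $\chi(E_\theta\alpha)$. Here $\alpha:\{0,\dots,d\}\to\mathbb R$, and $\chi$ can be taken smooth with compact support.

For one such term, extend $\alpha$ in two ways by $\alpha_\pm(*)=\pm L$. Score the expectations of $\alpha_\pm$ by
$$\phi_\pm(r)+\phi_\pm'(r)(\alpha_\pm(X)-r),\qquad \phi_\pm'(r)=\eta r\pm\frac{\chi(r)}{2L},\quad\phi_\pm(0)=0.$$
Given $\eta>0$, a large $L$ makes $\phi_\pm''>0$, so both scores are accuracy-rewarding. On the model both reports equal $r=E_\theta\alpha$. The two scores sum to $\eta(2r\alpha(X)-r^2)$ when $X\ne*$, and to $\chi(r)-\eta r^2$ when $X=*$.

Take $\eta$ small and add the Brier score, which is fully separable. For any $K,\tau>0$, we obtain a continuous, fully separable score whose fits maximize
$$-|\theta-p|^2+Kp(*)b(\theta)$$
to within $\tau$.

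If a fit has $b(\theta)>0$, its error is at most $1/2+\varepsilon$. If $b(\theta)=0$, comparison with $\theta^\circ$ gives $Kp(*)\le2+\tau$. Comparison with $m(p)$ gives $|\theta-p|^2\le2p(*)^2+\tau$. For large $K$ and small $\tau$, uniform continuity of $\Gamma$ then bounds the error by $\varepsilon$. ∎

*Proof of Theorem 3.1(c) and of the case $d=1$.* The fit $\Pi$ of the exact score is a continuous $d$-dimensional property. That score, restricted to reports in $\Delta$, is strictly proper for $\Pi$. This proves (c).

When $d=1$, the restricted score is also accuracy-rewarding. If $\Pi(p)\le\theta'<\theta$, continuity gives $p'\in[p,\theta)$ with $\Pi(p')=\theta'$. The affine function $S(\theta';\cdot)-S(\theta;\cdot)$ is positive at $p'$ and negative at $\theta$. It is therefore positive at $p$. The other ordering is symmetric. ∎

### 6.3 Correspondence to weight tuning

Hu and Kash define the best weights for a given $p$. The next result shows how much this differs from choosing one scoring rule in advance.

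**Proposition 6.2.** *For every solvable target, there are $M$ linear sub-properties that determine $p$ and have the following property. Under squared losses, each $p$ admits positive weights whose fit recovers the target exactly.*

*Proof.* The maps $\Pi$ and $m$ are Lipschitz and agree on $\Delta$. Thus $|\Pi(p)-m(p)|\le Cp(*)$ for some $C$. Take $L>C$ and define
$$r_i(p)=m(p)(i)-Lp(*),\qquad 0\le i\le d.$$
Their sum determines $p(*)$, so together they determine $p$.

If $p(*)=0$, any positive weights work. Otherwise set $c_i=1/(\Pi(p)(i)-r_i(p))>0$. At $\theta=\Pi(p)$, the strictly convex loss $\sum_ic_i(\theta(i)-r_i(p))^2$ has gradient $(2,\dots,2)$, which is normal to $\Delta$. So $\Pi(p)$ is its unique minimizer on $\Delta$. ∎

## 7 Conclusions

On the linear models studied here, the worst-case cost of separability is zero with one parameter. With two or more parameters it is exactly half the range of the target. Changing the weights, the sub-scores or the sub-properties does not reduce it, and neither do continuous blocks smaller than the model's dimension. More generally, the same failure affects every family of scores whose expected score functions are not dense on the model.

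## 8 Discussion

Several issues remain. First, our hard targets are built for the purpose, and the compactness argument gives no bound on their derivatives. We make no claim that variance or skewness is hard in this sense. It would be useful to know the cost of separability under a Lipschitz bound on the target.

Second, the lower bound concerns real-valued scores with finite, fixed weights. Proposition 6.2 shows that it cannot extend to weights chosen freely for each distribution. The intermediate case of a small menu of scores is open.

Third, Theorem 5.3 controls the expected score function only on the model. A full characterization of sufficient families would also have to describe how they score the omitted outcome.

## Appendix A: Proof of Lemma 4.1

**Two convex functions.** Choose $b<b'<1$ so that all the segments lie in $\{\nu<b\}$. For large $L$, the function $W=L(\nu-b)$ is below $\max_j\ell_j$ at all their endpoints, and above it on the shell $\{b'\le\nu\le2\}$.

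Let $\tau_q$ be the tangent affine function of $|\cdot|^2$ at $q$. For small $\eta>0$, the function
$$\max\{W,\ \max_j(\ell_j-\eta\tau_{q_j})\}$$
equals $\ell_j-\eta\tau_{q_j}$ near $q_j$ and equals $W$ on the shell. Convolve it with a sufficiently narrow, nonnegative, even mollifier, and add $\eta|\cdot|^2$. Call the result $\Phi_0$. Define $\Phi_1$ in the same way with $x_j$ in place of $q_j$, using the same $\eta$ and mollifier.

Both functions are smooth with positive definite Hessian, and they agree near the boundary of $\Delta$. Writing $\Phi_k[x]$ for the tangent affine function at $x$, we have
$$\Phi_0[q_j]=\ell_j=\Phi_1[x_j].\tag{5}$$

**A projective chart.** When $p(0)+p(*)>0$, use the coordinates
$$z=\frac{(p(1),\dots,p(d))}{p(0)+p(*)}\in\mathbb R_+^d,\qquad y=\frac{p(*)}{p(0)+p(*)}\in[0,1].$$
This chart preserves segments. The points $x$ and $\bar x$ have the same $z$, with $y=0$ and $y=1$ respectively. We identify $x\in\Delta$ with its coordinate $z$.

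Put $\varphi_k(z)=\Phi_k(x)/x(0)$. For an affine $\ell$, we have $\ell(x)/x(0)=\ell(e_0)+\sum_{i\ge1}z_i\ell(e_i)$. So tangents correspond to tangents, and
$$\nabla\varphi_k(z)=(\Phi_k[x](e_1),\dots,\Phi_k[x](e_d)).\tag{6}$$
The difference between $\varphi_k$ and a tangent has a nondegenerate minimum, as it does for $\Phi_k$. Thus $\varphi_k$ has positive definite Hessian. The two functions $\varphi_0,\varphi_1$ agree outside a compact subset $Q$ of the open orthant.

**Matching gradients.** Given $z$ in the open orthant, choose a compact convex subset $B$ of that orthant whose interior contains $z$ and $Q$. Minimize $\varphi_1-\langle\nabla\varphi_0(z),\cdot\rangle$ over $B$. A minimizer on the boundary would also be a local, hence global, minimizer of $\varphi_0-\langle\nabla\varphi_0(z),\cdot\rangle$ over $B$. But the only minimizer of the latter is $z$. So the minimum is interior, and
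$$\psi=(\nabla\varphi_1)^{-1}\circ\nabla\varphi_0$$
is well defined and smooth. It is the identity outside $Q$. Extend it by the identity to $\mathbb R^d$, and to the points of $\Delta$ with $\theta(0)=0$. By (5) and (6), $\psi(q_j)=x_j$.

**The fit.** For $y\in[0,1]$, let $\Psi_y=(1-y)\,\mathrm{id}+y\psi$. With $H_0=\nabla^2\varphi_0(z)$ and $H_1=\nabla^2\varphi_1(\psi(z))$, its Jacobian on the open orthant is
$$\big((1-y)H_0^{-1}+yH_1^{-1}\big)H_0,$$
which is invertible. Outside $Q$, the map $\Psi_y$ is the identity. By Hadamard's theorem, a proper local diffeomorphism of $\mathbb R^d$ is a diffeomorphism. So $\Psi_y$ is a diffeomorphism, and it preserves the orthant.

Define $\Pi(p)=\Psi_y^{-1}(z)$. When $p(0)+p(*)$ is small this equals $m(p)$, so $\Pi$ extends smoothly to all of $\mathcal D$. By construction,
$$\Pi^{-1}(\theta)=[\theta,\overline{\psi(\theta)}].\tag{7}$$
In particular, $\Pi(\bar x_j)=q_j$.

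**The score.** Define
$$s(\theta,i)=\Phi_0[\theta](e_i)\quad(0\le i\le d),\qquad s(\theta,*)=\Phi_1[\psi(\theta)](e_0).$$
By (6), and by the agreement of $\Phi_0$ and $\Phi_1$ near the boundary,
$$S(\theta;x)=\Phi_0[\theta](x),\qquad S(\theta;\bar x)=\Phi_1[\psi(\theta)](x).$$
Strict convexity and injectivity of $\psi$ make $\theta$ the unique fit at both ends of the segment (7). It is therefore the unique fit along the whole segment.

Finally, for any report $p'\in\mathcal D$, put
$$s^\star(p',X)=s(\Pi(p'),X)-\big(p'(*)-\mathbf 1\{X=*\}\big)^2.$$
Its expectation under $p$ is maximized exactly when $\Pi(p')=\Pi(p)$ and $p'(*)=p(*)$. The probability of $*$ is injective on each segment (7), so these conditions force $p'=p$. Thus $s^\star$ is smooth and strictly proper. On the model its second term does not depend on the report, so its fit is $\Pi$. ∎

## Appendix B: Proofs of the geometric lemmas

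### B.1 Proof of Lemma 5.1

Choose finitely many supporting affine functions of $f$ whose maximum is within $\varepsilon/2$ of $f$ on $\Delta_a$. Call them the inner functions. Add the $d+1$ outer functions $L(\nu_i-b)$, where $b=(a+a_1)/2$.

The function $\nu$ is comparable to the distance from $u$. So for large $L$, only inner functions attain the maximum on $\Delta_a$, and only outer functions attain it on $\{\nu\ge a_1\}$. Both statements survive small changes to the inner functions.

The coefficient vectors of the outer functions are affinely independent in $\mathbb R^{d+1}$. Perturb the inner functions slightly, one at a time, so that any $d+2$ coefficient vectors are affinely independent. Then no $d+2$ of the functions agree at a point. Let $F=\max_\alpha A_\alpha$ be the resulting maximum. Property 1 holds. Property 2 holds because $d\ge2$ outer functions attain the maximum along each stated ray.

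We use the standard duality for regular subdivisions (De Loera et al., 2010): the subdifferentials of $F$ form a polyhedral subdivision of the convex hull of the gradients $\nabla A_\alpha$. Here its $d$-dimensional members are simplices, since at most $d+1$ functions attain the maximum at any point. As in any triangulation of a convex polytope, these simplices are connected through shared facets.

Each simplex corresponds to a point where $d+1$ cells meet. Near that point, every two of these cells share a $(d-1)$-dimensional wall. Every cell contains such a point, because its gradient is a vertex of the triangulation. All these points lie in $\{\nu<a_1\}$, because all $d+1$ outer functions agree only at $u$. This gives property 3.

For property 4, let $B_\alpha$ be the affine pieces of the given convex function. If two cells share a wall as above, then $B_\alpha-B_\beta$ vanishes on it. Hence
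$$B_\alpha-B_\beta=\lambda_{\alpha\beta}(A_\alpha-A_\beta),$$
and convexity gives $\lambda_{\alpha\beta}\ge0$. Sum this identity around three vertices of a simplex. Their gradients are affinely independent, so the three multipliers are equal. Each simplex thus has a single multiplier.

Adjacent simplices share an edge because $d\ge2$, so all multipliers equal one number $\lambda$. By connectedness, $B_\alpha-\lambda A_\alpha$ does not depend on $\alpha$. ∎

### B.2 Proof of Lemma 5.2

Subtract a supporting affine function at an interior point. The resulting function $G$ is nonnegative, and its zero set $Z$ is closed, convex, and meets the interior of $P$. If $Z$ meets the relative interior of a slice or an edge, then it contains that slice or edge, because $G$ is affine there.

Let $I=h(Z\cap\operatorname{int}P)$. This is a nonempty interval, and every slice with height in $I$ lies in $Z$. Suppose that $c=\sup I<\max_Ph$. An interior point $x$ at height $c$ is a limit of interior points with heights in $I$. So $x$, and hence its whole slice, lies in $Z$.

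Since $d\ge2$, this slice has at least two vertices. At most one is a vertex of $P$, so another lies in the relative interior of an edge of $P$. That edge lies in $Z$ and has an endpoint $v$ with $h(v)>c$. Then $(x+v)/2$ belongs to $Z\cap\operatorname{int}P$ and has height greater than $c$, a contradiction.

The same argument gives $\inf I=\min_Ph$. Thus $G$ vanishes on $P$. ∎
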